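# Statistical and computational limits of outcome-blind matching for causal quantile exposure response functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching and weighting methods build their weights without looking at the outcomes. We determine what this costs when the weights are used to estimate a quantile exposure-response function. We consider $N$ units, $d\le N$ independent binary covariates, a linear outcome model with Gaussian errors, and a generalized propensity score that is bounded above and below but otherwise unrestricted in the covariates. For the mean, outcome-blind weights attain the one-dimensional rate $N^{-1/3}$ in polynomial time for $d\le N^{2/3}$. For a weighted sample quantile, the minimax risk over all nonnegative outcome-blind weights has order $(d/N)^{1/3}$ whenever $d\ge N^\nu$ for a fixed $\nu>0$. The rate $N^{-1/3}$ is lost when $\log d$ passes a threshold of order $\sqrt{\log N}$. We then prove that any such design that estimates one quantile accurately can be used to learn sparse parities from noisy examples. Under the standard conjecture that this problem is hard, no polynomial-time outcome-blind design is even consistent uniformly over $d\le N^\nu$. Consistency in polynomial time is possible when $d=N^{o(1)}$, or when a pilot sample with many more than $d$ outcomes is revealed.

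*Keywords: Computational lower bound, Continuous treatment, Covariate balance, Design stage, Minimax rate, Weighted quantile*

## 1 Introduction

A main reason for using matching in observational studies is that it separates design from analysis. The weights are computed from exposures and covariates, their balance is checked, and only then are the outcomes examined (Rubin, 2008). It is natural to use the resulting data set for every summary of the outcome distribution. This is attractive in environmental health, where the effect of an exposure on the tails can matter more than its effect on the mean.

For binary treatments, Firpo (2007) estimated causal quantiles by weighted sample quantiles. For continuous exposures, Wu et al. (2024) introduced matching on the Generalized Propensity Score (GPS). Merlo et al. (2023) applied weighted quantiles to the same matched set to estimate the Quantile Exposure-Response Function (QERF), tuning the design by the correlations between exposure and covariates. Their theory requires a scalar covariate or a correctly specified GPS. Much of the appeal of the method, however, lies in its reported robustness when the GPS model is wrong.

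For means, such robustness is well understood. Weights that balance the covariate averages remove the bias under a linear outcome model, whatever the assignment mechanism (Hainmueller, 2012; Zubizarreta, 2015; Zhao and Percival, 2017). Kallus (2020) and Hirshberg and Wager (2021) balance general function classes. Fong et al. (2018), Huling et al. (2024) and Ai et al. (2026) construct weights for continuous exposures. One might hope that a sufficiently good design of this kind gives the same protection for quantiles.

Existing limits do not settle this question. The lower bounds of Robins and Ritov (1997) and Robins et al. (2009) apply to all estimators and need a nonparametric outcome regression. Jin (2026) and Cytrynbaum (2026) study the balance achievable over nonparametric classes, in matched studies and in experiments respectively. To our knowledge, no lower bound was available for outcome-blind quantile estimation in a model that is easy once the outcomes are used.

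In this paper we show that the protection enjoyed by means does not extend to quantiles. We use independent binary covariates, linear Gaussian outcomes and strong overlap. The table gives the maximal risk at one exposure level, with $\Lambda=\log N/\log d$.

| Analysis | Design (nonnegative weights) | Maximal risk |
|---|---|---|
| Weighted mean | Outcome-blind, polynomial time | $\lesssim N^{-1/3}+d/N$ |
| Weighted quantile | Best outcome-blind, unlimited time | $\asymp(d/N)^{1/3}$ for $d\ge N^\nu$ |
| Weighted quantile | Outcome-blind, polynomial time | $e^{-O(\Lambda)}$ at best; $e^{-\Omega(\Lambda)}$ is attained |
| Weighted quantile | Sees $M$ outcomes, polynomial time | $\lesssim N^{-1/3}+\sqrt{d/M}$ |

The lower bound in the third row holds for $d\ge(\log N)^2$ under Assumption 4(b), a hardness conjecture. Every other entry is unconditional. Thus outcome-blindness divides the effective sample size by $d$ when $d$ is a power of $N$. Under the conjecture, the designs that can actually be computed do far worse.

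Several tools come from other fields. Kalai et al. (2008) used the correlation between parities and thresholds, as well as low-degree approximation, to study the learning of half-spaces. Hiding a direction by matching moments follows Diakonikolas et al. (2017), and the second moment method is that of Ingster and Suslina (2003). Connections between calibration, importance weights and learning appear in Hébert-Johnson et al. (2018) and Gopalan et al. (2022). The difficulty here is that a design returns only weights on the sample, and need never identify a confounder. We show that accurate weights must nevertheless reveal one.

Section 2 gives the model and relates risk to balance. Section 3 presents the designs and the main theorems. Section 4 works through an example, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Methodology

We observe independent copies $(W_j,\mathbf C_j,Y_j)$, $j=1,\dots,N$, with exposure $W_j\in[0,1]$ and $d$ covariates, $2\le d\le N$. The GPS $e(v,\mathbf x)$ is the density of $W_j$ at $v$ given $\mathbf C_j=\mathbf x$. Fix $w\in[0,1]$ and $\tau\in(0,1)$. The target is the QERF $q_\tau(w)$, the $\tau$-th quantile of the potential outcome $Y_j(w)$.

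**Assumption 1.** (Covariates) $\mathbf C_j$ is uniform on $\{-1,1\}^d$.

**Assumption 2.** (Overlap and smoothness) $1/2\le e(v,\mathbf x)\le3/2$, and $e$ is $4$-Lipschitz in $v$.

**Assumption 3.** (Linear outcomes) $Y_j=Y_j(W_j)$ and
$$Y_j(v)=a(v)+\beta'\mathbf C_j+\epsilon_j ,$$
where $a$ is $1$-Lipschitz, $|a|\le1$, $\|\beta\|\le1$, and $\epsilon_j\sim\mathcal N(0,1)$ is independent of $(W_j,\mathbf C_j)$.

Let $\mathcal P_d$ denote this model. It has no unmeasured confounding, and all its quantile curves are parallel. It is deliberately small, since lower bounds for $\mathcal P_d$ hold in every larger model.

An *outcome-blind design* is a possibly randomized rule that maps $\{(W_j,\mathbf C_j)\}_{j=1}^N$ to weights $\gamma_j\ge0$ with $\sum_j\gamma_j=1$. It may use $w$, $\tau$ and knowledge of the model. The analysis stage returns
$$\widehat q_\tau(w)=\inf\{y:\widehat F(y)\ge\tau\},\qquad \widehat F(y)=\sum_j\gamma_j\mathbf 1(Y_j\le y).$$
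This covers the matching estimator of Merlo et al. (2023), with any estimate of the GPS and any balance-based tuning. It also covers their smoothed estimator when the bandwidth is chosen without outcomes, normalized inverse probability weighting, and all nonnegative balancing weights. Define
$$R(\gamma)=\sup_{\mathcal P_d}\mathbb E\min\{1,|\widehat q_\tau(w)-q_\tau(w)|\},\qquad R^*(N,d)=\inf_\gamma R(\gamma),$$
with the infimum over outcome-blind designs. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\tau$.

Let $\Phi$ be the standard normal distribution function, and let $q_\beta$ be the $\tau$-th quantile of $\beta'\mathbf C+\epsilon$. Three features of the weights matter: their concentration, their distance from $w$, and their imbalance,
$$V=\|\gamma\|_2,\qquad U=\sum_j\gamma_j|W_j-w|,$$
$$I_\beta=\sup_y\Big|\sum_j\gamma_j\Phi(y-\beta'\mathbf C_j)-\mathbb E\,\Phi(y-\beta'\mathbf C)\Big|.$$

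**Lemma 1.** (Risk and balance) Under Assumptions 1–3, every outcome-blind design satisfies the following.

(i) $\mathbb E\min\{1,|\widehat q_\tau(w)-q_\tau(w)|\}\lesssim\mathbb E(V+U+I_\beta)$.

(ii) There is a constant $B$ such that, for every GPS in the model and every $\|\beta\|\le1$,
$$\mathbb EV+\mathbb EU+\mathbb E\Big|\sum_j\gamma_j\Phi(q_\beta-\beta'\mathbf C_j)-\tau\Big|\le B\,R(\gamma).$$

Part (ii) uses blindness: the law of the weights does not depend on $(a,\beta)$. A good design must therefore balance a nonlinear function of $\beta'\mathbf C$ without knowing $\beta$.

## 3 Estimation

Let $J$ index the $n$ units with exposures closest to $w$. Let $\Gamma_n$ be the set of weights supported on $J$ with $0\le\gamma_j\le9/n$ and $\sum_j\gamma_j=1$. For a set $S$ of coordinates, write $\chi_S(\mathbf x)=\prod_{i\in S}x_i$. We use four designs.

1. The *mean design* takes any $\gamma\in\Gamma_n$ with $\sum_j\gamma_j\mathbf C_j=\mathbf 0$, or equal weights on $J$ if there is none.
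2. The *index design* minimizes $\sup_{\|\beta\|\le1}I_\beta$ over $\Gamma_n$. This is an instance of minimax balancing (Kallus, 2020).
3. The *interaction design* takes $n=\lceil N^{2/3}\rceil$ and $k_n=\lfloor\log n/(8\log d)\rfloor$. It minimizes $\sum_{1\le|S|\le k_n}|\sum_j\gamma_j\chi_S(\mathbf C_j)|$ over $\Gamma_n$.
4. The *pilot design* is not blind. It sorts the first $M\le N/2$ units by exposure and pairs neighbours. It obtains $\widehat\beta$ by regressing outcome differences on covariate differences, and then discards these units. Among the rest, it chooses $\gamma\in\Gamma_n$ to minimize the Kolmogorov distance between the weighted and unweighted distributions of $\widehat\beta'\mathbf C$.

The pilot design follows the prognostic score and pilot matching ideas of Hansen (2008) and Aikens et al. (2020). Designs 1, 3 and 4 require only least squares and linear programs of polynomial size.

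### 3.1 Asymptotic Properties

Recall that $\Lambda=\log N/\log d$.

**Theorem 1** (Minimax risk of outcome-blind designs). *Under Assumptions 1–3 there are constants $c_1,c_2>0$ such that:*

*(i) for all $2\le d\le N$,*
$$N^{-1/3}+e^{-c_1\Lambda}\Big(\frac dN\Big)^{1/3}\ \lesssim\ R^*(N,d)\ \lesssim\ \Big(\frac dN\Big)^{1/3};$$

*(ii) if $\log d\le c_2\sqrt{\log N}$, then $R^*(N,d)\asymp N^{-1/3}$.*

*The index design, with a suitable $n$, attains both upper bounds.*

**Corollary 1** (Dimension threshold). *If $d\ge N^\nu$, then $R^*(N,d)\asymp(d/N)^{1/3}$, with constants depending also on $\nu$. If $\log d\ge\sqrt{6c_1\log N}$, then $R^*(N,d)\gtrsim d^{1/6}N^{-1/3}$.*

The corollary follows by substitution in (i). The next theorem shows that the loss comes from combining quantiles with blindness.

**Theorem 2** (Means and pilot samples). *Under Assumptions 1–3, with suitable choices of $n$ and uniformly over $\mathcal P_d$:*

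*(i) the mean design satisfies*
$$\mathbb E\min\Big\{1,\Big|\sum_j\gamma_jY_j-\mathbb EY(w)\Big|\Big\}\lesssim N^{-1/3}+d/N;$$

*(ii) the pilot design satisfies*
$$\mathbb E\min\{1,|\widehat q_\tau(w)-q_\tau(w)|\}\lesssim N^{-1/3}+\sqrt{d/M}.$$

In $\mathcal P_d$ the mean and the median of $Y(w)$ coincide. At $d=N^{2/3}$, a weighted mean estimates this number at rate $N^{-1/3}$, while the best outcome-blind weighted median has rate $N^{-1/9}$. This also shows the scope of our lower bounds. They concern weighted sample quantiles, and not analyses that exploit the form of the outcome model.

### 3.2 Computational Properties

We know of no efficient way to compute the index design. We now show that the obstacle is common to all accurate designs.

In the *$k$-sparse noisy parity problem*, an unknown set $S$ of $k$ coordinates must be recovered, with probability at least $2/3$, from independent examples $(\mathbf x,\ell)$. Here $\mathbf x$ is uniform on $\{-1,1\}^d$, and $\ell=\chi_S(\mathbf x)$ with probability $3/4$ and $-\chi_S(\mathbf x)$ otherwise.

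Algorithms may be randomized and non-uniform, and they read real numbers digit by digit. A design is *polynomial* if, for some $L$, it runs in time $N^L$ for all $d\le N$.

**Theorem 3** (Accurate designs learn parities). *Under Assumptions 1–3 there are constants $c_3>0$ and $A>1$ with the following property. Let $k$ be even, $2\le k<d$. Suppose an outcome-blind design for $N$ units and $d$ covariates runs in time $T$ and has*
$$R(\gamma)\le c_3A^{-k}.$$
*Then the $k$-sparse noisy parity problem in $d-1$ variables can be solved in time $(T+N)^{O(1)}$, where the exponent is an absolute constant.*

Theorem 3 is unconditional. To draw conclusions from it we use one of two conjectures.

**Assumption 4.** (Hardness of sparse noisy parity)

(a) For every $L$ there is a $k$ for which the problem cannot be solved in time $O(d^L)$.

(b) There is an $\eta>0$ such that, for all large $d$ and all $1\le k\le\sqrt d$, solving it takes time at least $d^{\eta k}$.

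Version (a) is a standard assumption in learning theory (Feldman et al., 2009; Klivans and Kothari, 2014). Version (b) is stronger. For fixed $k$, the fastest known algorithms take time $d^{\Omega(k)}$ (Valiant, 2015), and such a bound is proved for statistical query algorithms (Blum et al., 1994).

**Theorem 4** (Risk of polynomial designs). *Let Assumptions 1–3 hold.*

*(i) The interaction design is polynomial and has $R(\gamma)\lesssim e^{-c_4\Lambda}$ for a constant $c_4>0$. In particular, it is uniformly consistent when $d=N^{o(1)}$.*

*(ii) Under Assumption 4(a), for every $\nu\in(0,1]$ and every polynomial outcome-blind design, $\max_{d\le N^\nu}R(\gamma)$ does not tend to zero.*

*(iii) Under Assumption 4(b), every polynomial outcome-blind design has $R(\gamma)\ge e^{-c_5\Lambda}$ for all large $N$ and all $(\log N)^2\le d\le N$. Here $c_5$ depends on $\tau$, $\eta$ and the exponent of the running time.*

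With $d=\lceil(\log N)^2\rceil$, the best blind design has risk of order $N^{-1/3}$. Under Assumption 4(b), no polynomial blind design has risk $O(N^{-c})$ for any $c>0$. The distributions used to prove Theorem 3 involve at most $k+1$ covariates in both the GPS and the outcome, so sparsity does not remove the obstacle.

## 4 Illustration

The mechanism is visible with three covariates. Let
$$Y(v)=\frac{C_1+C_2+C_3}{\sqrt3}+\epsilon,\qquad e(v,\mathbf x)=1+\tfrac12\cos\{2\pi(v-w)\}\,x_1x_2x_3 .$$
The exposure has no effect. It is independent of every pair of covariates, so all exposure–covariate correlations are zero. The mean and variance of $Y$ given $W=v$ do not depend on $v$ either. Yet the true median is $0$, and
$$\mathbb P(Y\le0\mid W=w)=\frac12+\frac{3\{2\Phi(1/\sqrt3)-1\}-\{2\Phi(\sqrt3)-1\}}{16}\approx0.5245 .$$
The observed median at $w$ is about $-0.09$, so the observed median curve shows a spurious effect.

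A linear outcome has no interactions, but the indicator $\mathbf 1(Y\le y)$ has interactions of all orders. Here one could balance the triple product. With $d$ covariates, only about $\Lambda$ orders can be balanced exhaustively, and confounding can hide at a higher order.

## 5 Conclusions

In the model studied here, keeping outcomes out of the design is free for means and costly for quantiles. It costs a factor $d$ in sample size when $d$ is a power of $N$. If sparse noisy parity is hard, it also costs uniform consistency for every polynomial design. A guarantee for such designs in this range must therefore restrict how the GPS depends on the covariates. The alternative is to use some outcomes. For $d=o(N^{1/3})$, Theorem 2 restores the rate $N^{-1/3}$ using a vanishing fraction of them.

The results are worst-case and asymptotic, and the constant $A$ is not optimized. They do not contradict theory that assumes a correct GPS model. Signed weights, and the exact constant in the threshold $\log d\asymp\sqrt{\log N}$, remain open.

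## SUPPLEMENTARY MATERIALS

### S1 Proof of Lemma 1

Condition on the exposures, covariates and weights. Then $\widehat F(y)$ has mean
$$\mu(y)=\sum_j\gamma_j\Phi\{y-a(W_j)-\beta'\mathbf C_j\}$$
and variance at most $V^2/4$. Write $q=q_\tau(w)$, $\widehat q=\widehat q_\tau(w)$ and $\mathcal L=\min\{1,|\widehat q-q|\}$. Recall that $\widehat q\le y$ exactly when $\widehat F(y)\ge\tau$.

*(i)* By Chebyshev's inequality, $|q_\beta|\lesssim1$ and $\mathbb P(|\beta'\mathbf C|\le2)\ge3/4$. Hence the distribution function $F_w$ of $Y(w)$ has density at least some $c_0>0$ on $[q-1,q+1]$. Also $|\mu-F_w|\le I_\beta+U$ everywhere. For $2(I_\beta+U)/c_0\le t\le1$, Chebyshev's inequality applied at $q\pm t$ gives
$$\mathbb P(|\widehat q-q|>t)\le 2V^2/(c_0t)^2 .$$
Integrating over $t\in[0,1]$ proves (i).

*(ii)* First take $a=0$ and $\beta=0$, so that $q=z_\tau=\Phi^{-1}(\tau)$. For $y\in[z_\tau-1,z_\tau]$, the variable $X=\widehat F(y)-\Phi(y)$ satisfies
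$$\mathbb EX=0,\qquad \mathbb EX^2\asymp V^2,\qquad \mathbb EX^4\le3V^4 .$$
Hölder's inequality gives $\mathbb EX_+=\mathbb E|X|/2\gtrsim V$. By the Paley–Zygmund inequality, $\mathbb P(X\ge cV)\ge c$ for a constant $c\in(0,1)$.

Take $y=z_\tau-cV$. Since $\tau-\Phi(y)\le cV$, we have $\widehat q\le q-cV$ with probability at least $c$. Removing the conditioning gives $\mathbb EV\lesssim R(\gamma)$. The law of the weights does not depend on $(a,\beta)$, so this bound holds throughout the model.

Now take any $(a,\beta)$ and put $b=\mu(q)-\tau$. The function $\mu$ is $\frac12$-Lipschitz. If $b\ge2V$, then $\mu(q-b)\ge\tau+b/2$, and Chebyshev's inequality gives $\widehat q\le q-b$ with probability at least $3/4$. The case $b\le-2V$ is symmetric. In all cases, conditionally,
$$|b|\le2V+\tfrac43\mathbb E\mathcal L ,$$
and so $\mathbb E|b|\lesssim R(\gamma)$ unconditionally. With $a=0$ this bounds the third term in (ii). With $\beta=0$ and $a(v)=|v-w|$ we have $|b|\gtrsim U$, which bounds the second. ∎

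### S2 Upper bounds

**Preliminaries.** We use a standard consequence of symmetrization, chaining and the bounded differences inequality (van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.14). Let $X_1,\dots,X_n$ be independent, let $|g_j|\le3$, and let $\mathcal H$ be a class of sets of VC dimension at most $D\ge1$. Put
$$\Delta=\sup_{H\in\mathcal H}\Big|\frac1n\sum_j\{(g_j\mathbf 1_H)(X_j)-\mathbb E(g_j\mathbf 1_H)(X_j)\}\Big| .$$
Then
$$\mathbb E\Delta^2\lesssim D/n,\qquad \mathbb P(\Delta>\mathbb E\Delta+t)\le e^{-nt^2/18}.\tag{1}$$
Half-spaces have VC dimension $d+1$. Each function $f_{\beta,y}(\mathbf x)=\Phi(y-\beta'\mathbf x)$ is an average of indicators of half-spaces.

Weights in $\Gamma_n$ have $V\le3/\sqrt n$. Since $\mathbb P(|W-w|\le t)\ge t/2$ for $t\le1$, they also have $\mathbb EU\le2n/N$. By Lemma 1(i), their risk at any distribution in the model is at most a constant times
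$$\mathbb EI_\beta+n^{-1/2}+n/N.\tag{2}$$

Given the exposures, the $\mathbf C_j$ are independent, with densities $\pi_j\in[1/3,3]$ relative to the uniform law. For $j\in J$ put $\gamma_j^0=1/\{n\pi_j(\mathbf C_j)\}$. Then $\sum_J\gamma^0_jg(\mathbf C_j)$ is conditionally unbiased for $\mathbb Eg(\mathbf C)$, with variance at most $3\mathbb Eg(\mathbf C)^2/n$.

The normalized vector $\bar\gamma=\gamma^0/\sum_J\gamma_j^0$ lies in $\Gamma_n$. Normalizing changes the weighted sum of any $|g|\le1$ by at most $|1-\sum_J\gamma_j^0|$. These weights are unknown, and serve only to bound the minima that define the designs.

Write $f^{>k}$ for the projection of $f$ on the span of $\{\chi_S:|S|>k\}$ in $L^2$ of the uniform law.

**Lemma S1.** *With $\theta=\sqrt{2/3}$, for all $\|\beta\|\le1$ and $k\ge0$,*
$$\big\|\sup_y|f_{\beta,y}^{>k}|\big\|_2\lesssim\theta^k .$$

*Proof.* Let $E_t(\mathbf x)=e^{-it\beta'\mathbf x}=\prod_r(\cos t\beta_r-ix_r\sin t\beta_r)$. Fourier inversion gives
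$$f_{\beta,y}=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}(e^{ity}E_t)\,e^{-t^2/2}\,\frac{dt}t .$$
The squared moduli of the coefficients of $E_t$ form the law of a random set $S$ that contains each $r$ independently with probability $\sin^2t\beta_r$. Hence $\mathbb E(3/2)^{|S|}\le e^{t^2/2}$. Markov's inequality applied to $(3/2)^{|S|}-1$ gives
$$\|E_t^{>k}\|_2^2=\mathbb P(|S|>k)\le2(2/3)^k(e^{t^2/2}-1).$$
The claim follows from Minkowski's inequality, since $\int_0^\infty(e^{t^2/2}-1)^{1/2}e^{-t^2/2}\,dt/t<\infty$. ∎

**Upper bound in Theorem 1(i).** By (1), $\mathbb E\sup_\beta I_\beta(\bar\gamma)\lesssim\sqrt{d/n}$. The index design does at least as well. Take $n=\lceil d^{1/3}N^{2/3}\rceil$ in (2). ∎

**Upper bound in Theorem 1(ii).** We may assume that $N$ is large. Take $n=\lceil N^{2/3}\rceil$ and $k=k_n$. Then $k\ge1$ and $d\le n^{1/8}$. Let $\boldsymbol\chi$ be the vector of all $\chi_S$ with $|S|\le k$, including the constant. Its length is $p\le d^{2k}\le n^{1/4}$. Put
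$$\mathbf b=\sum_J\gamma^0_j\boldsymbol\chi(\mathbf C_j)-\mathbb E\boldsymbol\chi(\mathbf C),\qquad \gamma_j^1=\gamma_j^0\{1-\mathbf b'\boldsymbol\chi(\mathbf C_j)\}.$$
Then $\mathbb E\|\mathbf b\|^2\le3p/n$ and $\sum_J\gamma^1_j=1-\|\mathbf b\|^2$.

Except with probability $12p^2/n\le12n^{-1/2}$, we have $\sqrt p\,\|\mathbf b\|\le1/2$. On this event the normalization of $\gamma^1$ lies in $\Gamma_n$, and normalizing changes imbalances by at most $\|\mathbf b\|^2$. Off this event we use $I_\beta\le1$.

For $f=f_{\beta,y}$, direct expansion gives
$$\sum_J\gamma_j^1f(\mathbf C_j)-\mathbb Ef=\sum_J\gamma_j^0f^{>k}(\mathbf C_j)-\mathbf b'\Big\{\sum_J\gamma_j^0(\boldsymbol\chi f)(\mathbf C_j)-\mathbb E(\boldsymbol\chi f)\Big\}.$$
Apply (1) to each coordinate of the expression in braces, and then Cauchy–Schwarz. The expected supremum of the last term over $(\beta,y)$ is $\lesssim p\sqrt d/n\le n^{-1/2}$.

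For the first term, the functions $f_{\beta,y}$ have a $1/n$-net in the supremum norm with log-cardinality $\lesssim d\log n$. The map $f\mapsto f^{>k}$ increases that norm by a factor of at most $1+\sqrt p$. Bernstein's inequality over the net and Lemma S1 bound the expected supremum by a constant times
$$\theta^k\sqrt{\frac{d\log n}{n}}+\frac{\sqrt p\,d\log n}{n}.$$
The second summand is $\lesssim n^{-1/2}$. So is the first when $c_2$ is small, because then $k\gtrsim\sqrt{\log N}/c_2$ while $\log d\le c_2\sqrt{\log N}$. Now apply (2). ∎

**Proof of Theorem 4(i).** With $p\le n^{1/4}$ as above, the objective at $\bar\gamma$ has expectation $\lesssim p/\sqrt n\le n^{-1/4}$. Every coefficient of $f_{\beta,y}$ has modulus at most one. Hence $I_\beta$ is at most the minimized objective plus
$$\frac9n\sum_J\sup_y|f_{\beta,y}^{>k_n}(\mathbf C_j)| .$$
By Lemma S1 and (2), $R(\gamma)\lesssim N^{-1/6}+\theta^{k_n}\lesssim e^{-c_4\Lambda}$. ∎

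**Proof of Theorem 2(i).** Take $n=\lceil\max(N^{2/3},B_1d)\rceil$ with $B_1$ a large constant. If $n>N$, the bound is trivial.

Given the exposures, every closed half-space with the origin on its boundary has probability at least $1/6$ for each unit. By (1), with probability at least $1-e^{-cn}$, every such half-space contains at least $n/9$ units of $J$. Equal weights on those units lie in $\Gamma_n$. Hence no hyperplane strictly separates $\mathbf 0$ from the compact convex set $\{\sum_j\gamma_j\mathbf C_j:\gamma\in\Gamma_n\}$, and exact balance is feasible.

The error is then at most $U+|\sum_j\gamma_j\epsilon_j|$, whose mean is at most $2n/N+3/\sqrt n$. ∎

**Proof of Theorem 2(ii).** We may assume $M\ge B_1d$ for a large constant $B_1$. Let $\mathbf X_i$ be the covariate difference in pair $i$. The outcome difference is $\beta'\mathbf X_i+\rho_i$ plus independent $\mathcal N(0,2)$ noise, where $\sum_i|\rho_i|\le1$.

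Fix a unit vector $\mathbf v$. For uniform covariates, the Paley–Zygmund inequality gives $\mathbb P(|\mathbf v'\mathbf X_i|\ge1)\ge1/12$. Given the exposures, this probability is therefore at least $1/108$. The sets $\{|\mathbf v'\mathbf x|\ge1\}$ have VC dimension $O(d)$. By (1), the smallest eigenvalue of $\sum_i\mathbf X_i\mathbf X_i'$ is $\gtrsim M$ with probability at least $1-e^{-cM}$. On that event, the conditional mean of $\|\widehat\beta-\beta\|^2$ is $\lesssim d/M$.

Now condition on the pilot and take $n=\lceil(N/2)^{2/3}\rceil$. Apply (1) to the half-spaces $\{\widehat\beta'\mathbf x\le y\}$, which have VC dimension at most one. Both the $\bar\gamma$-weighted and the unweighted distribution of $\widehat\beta'\mathbf C$ are within expected Kolmogorov distance $\lesssim n^{-1/2}$ of its population law. So is the minimizer, which gives $\mathbb EI_{\widehat\beta}\lesssim n^{-1/2}$.

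Since $\gamma_j\le9/n$ and $\pi_j\le3$, we get $\mathbb EI_\beta\lesssim n^{-1/2}+\|\widehat\beta-\beta\|$. The weights do not depend on the remaining outcomes, so (2) applies. ∎

### S3 A hidden direction

Both lower bounds use a function of high degree that is correlated with the quantile indicator. Let $k\ge2$ be even, let $m\ge1$, and suppose $km+1\le d$. Select one coordinate $x_0$ and $k$ disjoint blocks of $m$ other coordinates. Let $z_r$ be the sum of block $r$ divided by $\sqrt m$.

**Lemma S2.** *There is a constant $A>1$ such that, for all such $k$ and $m$, we can choose $\iota\in\{0,1\}$ and $\|\beta\|\le1$, supported on the selected coordinates, for which*
$$h(\mathbf x)=x_0^\iota\prod_{r=1}^k\sin z_r,\qquad f(\mathbf x)=\Phi(q_\beta-\beta'\mathbf x)$$
*satisfy $|\kappa|\ge A^{-k}$, where $\kappa=\mathbb E\{h(\mathbf C)f(\mathbf C)\}$.*

*Proof.* Put $\lambda=1/(2\sqrt k)$ and
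$$g(y)=\mathbb E\Big\{\Phi\Big(y-\lambda\sum_rz_r\Big)\prod_r\sin z_r\Big\},\qquad\psi(t)=\mathbb E\{\sin z_1\sin(tz_1)\}.$$
By Fourier inversion and the symmetry of $z_1$,
$$g'(0)=\frac{i^k}{2\pi}\int_{\mathbb R}\psi(\lambda t)^ke^{-t^2/2}\,dt .$$
The integrand is nonnegative because $k$ is even. The function $\psi$ is $1$-Lipschitz, and $\psi(1)=\{1-\cos^m(2/\sqrt m)\}/2\ge0.4$. Keeping only $t\in[1.6\sqrt k,2\sqrt k]$ gives
$$|g'(0)|\ge37^{-k}/16 .$$

For $|s|\le1/2$, define $\beta_s$ by $\beta_s'\mathbf x=sx_0+\lambda\sum_rz_r$. Then $\|\beta_s\|\le1$. The function $q(s)=q_{\beta_s}$ is continuous, even and bounded by a constant. Hence the values of $q(s)-s$ fill an interval $\mathcal I$ of length at least one, inside a fixed bounded set.

The function $g$ is entire, and $|g(y)|\le1+|y|e^{|y|^2/2}$ for complex $y$. We use the two-constants theorem (Ransford, 1995, Section 4.3). It states that an analytic function bounded by $H$ on a disc, and by $\varepsilon\le H$ on a segment inside it, is bounded by $H(\varepsilon/H)^\alpha$ on any smaller concentric disc. Here $\alpha>0$ depends only on the discs and the segment.

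The interval $\mathcal I$ contains one of finitely many fixed segments of length $1/2$. So $H$ and $\alpha$ can be taken to depend only on $\tau$. With Cauchy's estimate,
$$|g'(0)|\le\max_{|y|\le1}|g(y)|\lesssim\big(\max_{\mathcal I}|g|\big)^\alpha .$$
Therefore $|g(q(s)-s)|\ge2A^{-k}$ for some $s$ and a constant $A$.

With $\beta=\beta_s$ we have
$$\kappa=\tfrac12\{g(q(s)-s)+(-1)^\iota g(q(s)+s)\}.$$
The two values for $\iota=0,1$ add up to $g(q(s)-s)$, so one of them has modulus at least $A^{-k}$. ∎

For $\mathbf u\in\{-1,1\}^d$, let $\mathbf u\odot\mathbf x$ be the coordinatewise product. Put $f_{\mathbf u}(\mathbf x)=f(\mathbf u\odot\mathbf x)$ and $h_{\mathbf u}(\mathbf x)=h(\mathbf u\odot\mathbf x)$. Since $q_{\mathbf u\odot\beta}=q_\beta$, Lemma 1(ii) gives, for every $\mathbf u$ and every GPS in the model,
$$\mathbb E\Big|\sum_j\gamma_jf_{\mathbf u}(\mathbf C_j)-\tau\Big|\le B\,R(\gamma).\tag{3}$$

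### S4 Lower bound in Theorem 1

Fix a design and write $R=R(\gamma)$. Let $\mathbb E_0$ denote expectation under $e\equiv1$.

**Step 1: the term $N^{-1/3}$.** Under $e\equiv1$, with probability at least $1/2$, at most $4N^{2/3}$ exposures lie within $N^{-1/3}$ of $w$. On this event, splitting the weights at that distance gives
$$1\le2N^{1/3}V+N^{1/3}U .$$
By Lemma 1(ii), $R\gtrsim N^{-1/3}$. Taking $c_1\ge1/3$, this proves the whole lower bound when $\log d\le\sqrt{\log N}$ or $N$ is bounded. Assume from now on that $N$ is large and $\log d>\sqrt{\log N}$.

**Step 2: the alternatives.** Let $k$ be the least even integer with $k\ge20\Lambda$, and let $m=\lfloor(d-1)/k\rfloor$. Then $k\le22\Lambda\le22\log d$, so $m\ge\sqrt d$ and $km\ge d/2$. Put $\delta=(km/N)^{1/3}\le1$.

Let $\zeta$ be the $1$-periodic function equal to
$$\frac\delta2\cos\{2\pi(v-w)/\delta\}\quad\text{on }[w-\delta/4,\ w+3\delta/4]$$
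and to zero on the rest of the period. It is $\pi$-Lipschitz, with
$$\zeta(w)=\delta/2,\qquad \int_0^1\zeta=0,\qquad \sigma:=\int_0^1\zeta^2=\frac{km}{8N}.$$
With $h$, $f$ and $\kappa$ from Lemma S2, each
$$e_{\mathbf u}(v,\mathbf x)=1+\zeta(v)h_{\mathbf u}(\mathbf x)$$
satisfies Assumption 2. Draw $\mathbf u$ uniformly, and then draw the data with GPS $e_{\mathbf u}$. Put
$$G_{\mathbf u}(v,\mathbf x)=f_{\mathbf u}(\mathbf x)-\tau-\kappa\zeta(v),\qquad Q=\mathbb E\sum_j\gamma_jG_{\mathbf u}(W_j,\mathbf C_j).$$
We show that $Q$ is negligible for every design. In other words, weighting leaves the confounding bias $\kappa\zeta$ in place.

**Step 3: a second moment bound.** Let $L_{\mathbf u}=\prod_je_{\mathbf u}(W_j,\mathbf C_j)$ and $\xi_j=\mathbb E_{\mathbf u}\{L_{\mathbf u}G_{\mathbf u}(W_j,\mathbf C_j)\}$, where $\mathbb E_{\mathbf u}$ averages over $\mathbf u$ alone. The weights do not depend on $\mathbf u$, so $Q=\mathbb E_0\sum_j\gamma_j\xi_j$. Since $\|\gamma\|_2\le1$,
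$$Q^2\le N\,\mathbb E_0\xi_1^2 .$$

Let $\tilde{\mathbf u}$ be an independent copy of $\mathbf u$, and put
$$K=\mathbb E_0(h_{\mathbf u}h_{\tilde{\mathbf u}}),\qquad H=\mathbb E_0(G_{\mathbf u}e_{\mathbf u}G_{\tilde{\mathbf u}}e_{\tilde{\mathbf u}}).$$
Independence across units gives
$$\mathbb E_0\xi_1^2=\mathbb E_{\mathbf u,\tilde{\mathbf u}}\{(1+\sigma K)^{N-1}H\}.$$
For each fixed $\mathbf x$, the vector $\mathbf u\odot\mathbf x$ is uniform. Using $\mathbb Ef=\tau$ and $\mathbb Eh=0$, we get
$$\mathbb E_{\mathbf u}(G_{\mathbf u}e_{\mathbf u})(v,\mathbf x)=\kappa\zeta(v)-\kappa\zeta(v)=0 .$$
Thus $H$ has mean zero. Also $|H|\le6$. Subtracting the mean of $H$,
$$\mathbb E_0\xi_1^2\le6\,\mathbb E\big|(1+\sigma K)^{N-1}-1\big|\le6N\sigma\,\mathbb E\{|K|e^{N\sigma|K|}\}.\tag{4}$$

Suppose $\mathbf u$ and $\tilde{\mathbf u}$ agree in $m_+$ coordinates of block $r$ and differ in $m_-$. The factor of $K$ from that block is
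$$\tfrac12\{\cos^{m_-}(2/\sqrt m)-\cos^{m_+}(2/\sqrt m)\}.$$
Since $1-\cos(2/\sqrt m)\le2/m$, its modulus is at most $|t_r|$, where $t_r=(m_+-m_-)/m$.

The $t_r$ are independent averages of $m$ random signs. So $\mathbb Et_r^2=1/m$ and $\mathbb Ee^{mt_r^2/4}\le\sqrt2$. Because $k\ge2$ and $|t_r|\le1$, the arithmetic–geometric mean inequality gives
$$|K|\le\prod_r|t_r|\le\frac1k\sum_rt_r^2 .$$
As $2N\sigma=km/4$, Cauchy–Schwarz yields
$$\mathbb E\{|K|e^{N\sigma|K|}\}\le m^{-k/2}2^{k/4}.$$
With (4) and $\sigma\le1/8$, we obtain $|Q|\le N(2/m)^{k/4}$. For large $N$ we have $A(2/m)^{1/4}\le d^{-1/10}$, and hence
$$|Q|/|\kappa|\le Nd^{-k/10}\le1/N\le\delta/4 .$$

**Step 4: conclusion.** By (3) and the definition of $Q$,
$$|\kappa|\,\Big|\mathbb E\sum_j\gamma_j\zeta(W_j)\Big|\le|Q|+BR .$$
By Lemma 1(ii) and the Lipschitz property of $\zeta$,
$$\mathbb E\sum_j\gamma_j\zeta(W_j)\ge\delta/2-\pi BR .$$
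Therefore $|\kappa|(\delta/4-\pi BR)\le BR$. Since $|\kappa|\le1$,
$$R\gtrsim|\kappa|\delta\gtrsim A^{-22\Lambda}(d/N)^{1/3}.\qquad∎$$

### S5 Proofs of Theorems 3 and 4(ii)–(iii)

**Proof of Theorem 3.** Write $R=R(\gamma)$. We first build a test that distinguishes noisy parity examples from *null* examples, whose labels are fair signs independent of $\mathbf x$. The design will see only a noisy version of each label. The withheld part is then used to inspect its weights.

*Step 1: an accurate design balances the parity.* Apply Lemma S2 with $m=1$, the blocks being the elements of the unknown set $S$. The value of $\iota$ can be taken to depend only on $k$ and $\tau$. Let $S'=S$ if $\iota=0$, and $S'=S\cup\{0\}$ if $\iota=1$.

Then $h=(\sin1)^k\chi_{S'}$, so $\kappa'=\mathbb E(f\chi_{S'})$ satisfies $|\kappa'|\ge A^{-k}$. For uniform $\mathbf u$ and every $\mathbf x$,
$$\mathbb E_{\mathbf u}\big[\chi_{S'}(\mathbf u)\{f_{\mathbf u}(\mathbf x)-\tau\}\big]=\kappa'\chi_{S'}(\mathbf x).$$
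Averaging (3) over $\mathbf u$ shows that, for every GPS in the model,
$$\mathbb E\Big|\sum_j\gamma_j\chi_{S'}(\mathbf C_j)\Big|\le BA^kR.\tag{5}$$

*Step 2: building a study.* Take $N$ examples. Append a fresh sign $x_0$ to each to form $\mathbf C_j$, and multiply its label by $x_0^\iota$ to form $\ell_j$. Null examples remain null. Parity examples now satisfy $\mathbb E(\ell_j\mid\mathbf C_j)=\chi_{S'}(\mathbf C_j)/2$.

Put $\zeta(v)=\frac14\cos\{2\pi(v-w)\}$, and draw $W_j$ from the density $1+2\ell_j\zeta(v)$ on $[0,1]$. The GPS of $W_j$ given $\mathbf C_j$ is $1$ in the null case and $1+\zeta\chi_{S'}$ in the parity case. Both satisfy Assumption 2. Run the design on $\{(W_j,\mathbf C_j)\}$. No outcomes are needed, because the design is blind.

*Step 3: the test.* With $\zeta_j=\zeta(W_j)$, compute
$$s_j=\frac{2(1-\zeta_j^2)}{1-4\zeta_j^2}\,(\ell_j-2\zeta_j),\qquad Z=\sum_j\gamma_js_j .$$
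We have $|s_j|\le4$. Given the exposures, covariates and weights, the $s_j$ are independent. So the conditional standard deviation of $Z$ is at most $4V$.

In the null case, $\mathbb E(\ell_j\mid W_j,\mathbf C_j)=2\zeta_j$. Hence $Z$ has conditional mean zero, and $\mathbb E|Z|\le4BR$.

In the parity case, write $\chi_j=\chi_{S'}(\mathbf C_j)$. Bayes' rule gives
$$\mathbb E(\ell_j\mid W_j,\mathbf C_j)=\frac{\chi_j/2+2\zeta_j}{1+\chi_j\zeta_j}.$$
Using $\chi_j^2=1$, this simplifies to
$$\mathbb E(s_j\mid W_j,\mathbf C_j)=\chi_j-\zeta_j .$$
Now $\zeta(w)=1/4$ and $\zeta$ is $2$-Lipschitz. By (5) and Lemma 1(ii),
$$\mathbb E\Big|Z+\frac14\Big|\le4\,\mathbb EV+2\,\mathbb EU+\mathbb E\Big|\sum_j\gamma_j\chi_j\Big|\le5BA^kR .$$

Declare "parity" when $Z<-1/8$. If $R\le A^{-k}/(400B)$, Markov's inequality shows that $Z$ is within $1/16$ of its centre, $0$ or $-1/4$, with probability at least $4/5$.

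Finite precision causes no difficulty. The density of $W_j$ is Lipschitz, so drawing $O(\log N)$ leading digits accurately and the others uniformly changes the law of the whole sample by at most $1/100$ in total variation. It suffices to compute $Z$ to within $1/32$. The test thus errs with probability at most $1/4$, for every $S$.

*Step 4: recovering $S$.* For each coordinate $i$, replace $x_i$ in the examples by a fresh sign. If $i\in S$, the examples become null. Otherwise their law is unchanged. A majority vote over $O(\log d)$ independent runs of the test decides each $i$ with error at most $1/(3d)$. The total time is $(T+N)^{O(1)}$. ∎

**Proof of Theorem 4(ii).** Suppose the maximal risk tends to zero. Take $N=d^{\lceil1/\nu\rceil}$, so that $d\le N^\nu$. For each fixed even $k$, Theorem 3 applies for all large $d$. It solves the problem in time $d^{L}$, with $L$ independent of $k$. An odd $k$ reduces to $k+1$ by appending a fresh sign and multiplying the label by it. This contradicts Assumption 4(a). ∎

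**Proof of Theorem 4(iii).** For a polynomial design, the algorithm of Theorem 3 runs in time $N^{L}$ for some $L$. Let $k$ be the least even integer with $(d-1)^{\eta k}>N^{L}$. Then $k=O(\Lambda)$. Since $\log N\le\sqrt d$, we have $\Lambda\le\sqrt d/\log d$, and so $k\le\sqrt{d-1}$ for large $N$.

Assumption 4(b) rules out the conclusion of Theorem 3. Therefore $R(\gamma)>c_3A^{-k}\ge e^{-c_5\Lambda}$, where the last step uses $\Lambda\ge1$. ∎
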